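# A short proof of the sample error bound for moving least-square learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moving least-square (MLS) method estimates a regression function by solving a weighted least-square problem at each point. Wang, Xiang and Zhou bounded its sample error in $L^2$ under a mass condition on the marginal distribution and a norming condition on the hypothesis space. We give a short proof of their theorem, for the same scaling parameter and under the same form of restriction on the sample size. It consists of the normal equations and two applications of one averaged form of Hoeffding's inequality. It needs no covering numbers and no a priori bound for the estimator, and it gives a faster rate. Their two bounds for the total error follow.

*Keywords:* Learning theory; Moving least-square method; Sample error; Norming condition; Normal equations

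## 1. Introduction

The moving least-square (MLS) method is a standard tool in scattered data approximation [6] and, under the name of local regression, in statistics [12]. Wang, Xiang and Zhou [14] studied it as a learning algorithm and estimated its error over the whole input space. The purpose of this paper is to simplify the proof of their main theorem.

Let $X\subset\mathbb R^n$ be compact, let $M>0$, and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The hypothesis space $\mathcal H\ne\{0\}$ is a finite dimensional space of Lipschitz functions on $X$. We write $\|f\|$ for the norm of $C(X)$ and $B(x,r)=\{u\in X:|u-x|\le r\}$. By finite dimensionality, there is a constant $C_{\mathcal H,0}\ge1$ with

$$|f(u)-f(v)|\le C_{\mathcal H,0}\|f\|\,|u-v|\qquad\forall f\in\mathcal H,\ u,v\in X.\tag{1.1}$$

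**Definition 1.** A *weight function* is a Borel function $\Phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ such that $\Phi(x,t)\ge c_q$ whenever $|x-t|\le1$, for some constant $c_q>0$.

Given a scaling parameter $\sigma>0$, put $w_x(u)=\Phi(x/\sigma,u/\sigma)$, so that $w_x\ge c_q$ on $B(x,\sigma)$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be independent draws from $\rho$. The MLS estimator is $f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x)$, where

$$f_{\mathbf z,\sigma,x}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m w_x(x_i)\,(f(x_i)-y_i)^2.\tag{1.2}$$

The following two conditions come from [14] and are assumed throughout.

**Definition 2.** The measure $\rho_X$ satisfies *condition $L_\tau$*, where $\tau>0$, if for some $r_0,c_\tau>0$,

$$\rho_X(B(x,r))\ge c_\tau r^\tau\qquad\forall x\in X,\ 0<r\le r_0.\tag{1.3}$$

**Definition 3.** The space $\mathcal H$ satisfies the *norming condition* with exponents $\zeta>0$ and $d\in\mathbb N$ if, for some $\sigma_0,c_{\mathcal H}>0$, every ball $B(x,\sigma)$ with $x\in X$ and $0<\sigma\le\sigma_0$ contains points $u_1,\dots,u_d$ such that

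$$\Big(\sum_{i=1}^d|f(u_i)|^2\Big)^{1/2}\ge c_{\mathcal H}\sigma^\zeta\|f\|\qquad\forall f\in\mathcal H.\tag{1.4}$$

In [14] the points $u_i$ must also be separated from each other. We do not need this.

Put $\kappa=2\zeta+\tau\max\{\zeta,1\}$. For $0<\varepsilon<1/4$ and $0<\delta<1$, the scaling and the restriction on the sample size used in [14] are

$$\sigma=m^{-\varepsilon/\kappa},\qquad m\ge C_1^*+4(\log(4/\delta))^2+\sigma_0^{-\kappa/\varepsilon},\qquad m^{1/2-2\varepsilon}\ge C_1^*\log m.\tag{1.5}$$

The main result of that paper [14, Theorem 5] compares $f_{\mathbf z}$ with its population version $f_{\mathcal H}$, defined in Section 2. It says that there are constants $C_1^*,C_2^*$, independent of $m$, $\delta$ and $\varepsilon$, such that under (1.5), with confidence $1-\delta$,

$$\|f_{\mathbf z}-f_{\mathcal H}\|_{L^2_{\rho_X}}\le C_2^*\,(\log(4/\delta)\log m)^{1/4}\,m^{\varepsilon-1/4}.\tag{1.6}$$

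We prove a sharper form of (1.6) as Theorem 5 in Section 5, with the explicit constants (5.1). It yields the two learning rates of [14], without the factor $(\log m)^{1/4}$.

**Theorem 1.** *Let $0<\varepsilon<1/4$ and $0<\delta<1$, and assume (1.5). If $f_\rho\in\mathcal H$, then with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\le C_2^*(\log(4/\delta))^{1/4}m^{\varepsilon-1/4}.$$

Write $\|f\|_{Lip}$ for the sum of $\|f\|$ and the Lipschitz constant of $f$.

**Theorem 2.** *Let $0<\varepsilon<1/4$ and $0<\delta<1$, and assume (1.5). If $\mathcal H$ is spanned by one function $\varphi$ and $f_\rho$ is Lipschitz, then with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\le C_2^*(\log(4/\delta))^{1/4}m^{\varepsilon-1/4}+\|\varphi\|_{Lip}\|f_\rho\|_{Lip}\Lambda_\sigma,$$

*where*

$$\Lambda_\sigma=\sup_{x\in X}\frac{\int_X w_x(u)\,|x-u|\,|\varphi(u)|\,d\rho_X(u)}{\int_X w_x\varphi^2\,d\rho_X}.$$

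The proof in [14] first covers $X$ by small balls to bound the estimator, and then covers a ball of $\mathcal H$ to bound an excess generalization error. Wang [13] later improved the rate by a concentration technique. We have not compared our exponent with the one obtained there, and we claim no priority for an improved rate. Guo and Ye [3] treated dependent samples. Recent results in neighbouring settings concern noise-free polynomial MLS at random points [11] and local averages over VC classes of sets [2].

Our ingredients are known. Combining the normal equations with a lower bound for a Gram matrix is the usual route for local polynomial estimators [1,12] and for least squares with random design [5]. Lemma 1 shortens an idea from [14, Lemmas 1 and 3], and its one-sided use is in the spirit of Mendelson's small-ball method [9]. Lemma 2 is a PAC-Bayesian inequality, proved by McAllester's argument [7,8]. PAC-Bayesian methods have been applied to Gram matrices before, for instance by Oliveira [10]. What we add is the observation that Lemma 2, applied with the moving point as the parameter and $\rho_X$ as the prior, replaces both covering arguments. Apart from elementary analysis, the only result used without proof is Hoeffding's inequality.

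## 2. An error identity

Let $\hat\rho$ be the empirical measure of $\mathbf z$, and let $\hat\rho_X$ be its marginal on $X$. The population version of the estimator is obtained by putting $\rho$ in place of $\hat\rho$ in (1.2).

**Definition 4.** For $x\in X$, let $f_{\mathcal H}(x)=h_x(x)$, where

$$h_x\in\arg\min_{f\in\mathcal H}\int_Z w_x(u)(f(u)-y)^2\,d\rho(u,y).$$

The *sample error* is $\|f_{\mathbf z}-f_{\mathcal H}\|_{L^2_{\rho_X}}$.

The functions $h_x$ and $f_{\mathbf z,\sigma,x}$ are orthogonal projections of $y$ onto $\mathcal H$, in $L^2(w_x\,d\rho)$ and $L^2(w_x\,d\hat\rho)$ respectively. So they exist, and for every $f\in\mathcal H$ they satisfy the normal equations

$$\int_Z w_x\,(y-h_x)\,f\,d\rho=0,\qquad\int_Z w_x\,(y-f_{\mathbf z,\sigma,x})\,f\,d\hat\rho=0.\tag{2.1}$$

Put $g_x=f_{\mathbf z,\sigma,x}-h_x\in\mathcal H$. The second equation with $f=g_x$ reads

$$\int_X w_x\,g_x^2\,d\hat\rho_X=\int_Z w_x\,(y-h_x)\,g_x\,d\hat\rho.\tag{2.2}$$

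We bound the left side from below in Section 3 and the right side from above in Section 4.

## 3. Bounding the moving quadratic forms

Define the constants

$$a=\frac{c_{\mathcal H}}{2^{\zeta+1}\sqrt d},\qquad b=\min\Big\{\frac a{2C_{\mathcal H,0}},\frac14,r_0\Big\},\qquad c_1=c_\tau b^\tau,\qquad c_2=\frac{c_qa^2c_1}2.\tag{3.1}$$

In this section and the next we fix $0<\delta<1$ and $0<\sigma\le\min\{\sigma_0,1\}$, and set

$$r=b\,\sigma^{\max\{\zeta,1\}},\qquad p=c_\tau r^\tau,\qquad\lambda=\tfrac12c_qa^2\sigma^{2\zeta}p=c_2\sigma^\kappa.$$

By (1.3), $\rho_X(B(u,r))\ge p$ for every $u\in X$.

**Theorem 3.** *The inequality*

$$\int_X w_xf^2\,d\nu\ge\lambda\|f\|^2\qquad\forall x\in X,\ f\in\mathcal H\tag{3.2}$$

*holds for $\nu=\rho_X$. With confidence $1-\delta/2$ it also holds for $\nu=\hat\rho_X$, provided that*

$$mp^2\ge4\log\frac6{\delta p}.\tag{3.3}$$

The proof rests on two lemmas. The first reduces (3.2) to a statement about the mass of balls.

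**Lemma 1.** *If a probability measure $\nu$ on $X$ satisfies $\nu(B(u,2r))\ge p/2$ for all $u\in X$, then (3.2) holds.*

**Proof.** Fix $x$ and $f$. By (1.4) at scale $\sigma/2$, some $u\in B(x,\sigma/2)$ satisfies $|f(u)|\ge2a\sigma^\zeta\|f\|$. Since $2rC_{\mathcal H,0}\le a\sigma^\zeta$, inequality (1.1) gives $|f|\ge a\sigma^\zeta\|f\|$ on $B(u,2r)$. Since $2r\le\sigma/2$, this ball lies in $B(x,\sigma)$, where $w_x\ge c_q$. Integrating $w_xf^2$ over $B(u,2r)$ gives (3.2). $\square$

The second lemma is our only probabilistic estimate.

**Lemma 2.** *Let $(T,\mu)$ be a probability space, and let $\xi$ be a measurable function on $T\times Z$ with values in an interval of length $L>0$. Put*

$$\Delta(t)=\int_Z\xi(t,\cdot)\,d\hat\rho-\int_Z\xi(t,\cdot)\,d\rho.$$

*Then with confidence $1-\delta/2$, simultaneously for all measurable $A\subseteq T$ with $\mu(A)>0$,*

$$\frac1{\mu(A)}\int_A\Delta^2\,d\mu\le\frac{L^2}m\log\frac6{\delta\mu(A)}.$$

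**Proof.** For fixed $t$ and $\eta>0$, Hoeffding's inequality [4] states that $\operatorname{Prob}\{|\Delta(t)|\ge\eta\}\le2\exp(-2m\eta^2/L^2)$. Hence $W(t)=\exp(m\Delta(t)^2/L^2)$ satisfies $\operatorname{Prob}\{W(t)\ge s\}\le2s^{-2}$ for $s>1$, and

$$\mathbb E\,W(t)\le1+\int_1^\infty2s^{-2}\,ds=3.$$

By Fubini's theorem and Markov's inequality, $\int_TW\,d\mu\le6/\delta$ with confidence $1-\delta/2$. On this event, Jensen's inequality gives, for every $A$,

$$\exp\Big(\frac m{L^2\mu(A)}\int_A\Delta^2\,d\mu\Big)\le\frac1{\mu(A)}\int_AW\,d\mu\le\frac6{\delta\mu(A)}.\qquad\square$$

**Proof of Theorem 3.** Lemma 1 applies directly to $\rho_X$. For $\hat\rho_X$, use Lemma 2 with $(T,\mu)=(X,\rho_X)$, with $L=1$, and with $\xi(v,\cdot)$ the indicator function of $B(v,r)\times[-M,M]$. Then

$$\Delta(v)=\hat\rho_X(B(v,r))-\rho_X(B(v,r)).$$

Suppose that the event of Lemma 2 occurs, and let $u\in X$ be arbitrary. The set $A=B(u,r)$ has measure at least $p$, so by (3.3) the average of $\Delta^2$ over $A$ is at most $p^2/4$. Thus $|\Delta(v)|\le p/2$ for some $v\in B(u,r)$, and

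$$\hat\rho_X(B(u,2r))\ge\hat\rho_X(B(v,r))\ge p-p/2=p/2.$$

So Lemma 1 applies to $\hat\rho_X$. $\square$

## 4. Estimating the sample error

Let $k=\dim\mathcal H$. By (1.4), evaluation at $u_1,\dots,u_d$ is injective on $\mathcal H$, so $k\le d$. There are points $t_1,\dots,t_k\in X$ and a basis $\varphi_1,\dots,\varphi_k$ of $\mathcal H$ with

$$\|\varphi_j\|\le1,\qquad f=\sum_{j=1}^kf(t_j)\varphi_j\quad\forall f\in\mathcal H.\tag{4.1}$$

This is the classical construction of Auerbach and Fekete. Take any basis $\{\psi_i\}$ and choose $(t_1,\dots,t_k)\in X^k$ to maximize $|\det(\psi_i(t_j))|$. The maximum is positive by linear independence. Let $\varphi_j(u)$ be the determinant with $u$ in place of $t_j$, divided by the original determinant. Then $\varphi_j\in\mathcal H$, $|\varphi_j|\le1$, and $(\varphi_j(t_i))$ is the identity matrix, which gives (4.1).

**Theorem 4.** *If (3.3) holds, then with confidence $1-\delta$ the problem (1.2) has a unique solution for every $x\in X$, and*

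$$\|f_{\mathbf z}-f_{\mathcal H}\|_{L^2_{\rho_X}}\le\frac{4dM}{\lambda^{3/2}}\sqrt{\frac{\log(6/\delta)}m}.$$

**Proof.** Whenever (3.2) holds, the Gram matrix $(\int_X w_x\varphi_i\varphi_j\,d\nu)_{i,j}$ is invertible for every $x$, and its entries are Borel functions of $x$. So by (2.1), $h_x$ is unique and depends measurably on $x$. The same is true of $f_{\mathbf z,\sigma,x}$ on the event of Theorem 3.

Inequality (3.2) for $\rho_X$ shows that $\lambda\le1$, because $w_x\le1$. Since $h_x$ is an orthogonal projection of $y$, it also shows that

$$\lambda\|h_x\|^2\le\int_Xw_xh_x^2\,d\rho_X\le\int_Zw_xy^2\,d\rho\le M^2.$$

Let $T=X\times\{1,\dots,k\}$, let $\mu$ be the product of $\rho_X$ and the uniform distribution, and put

$$\xi\big((x,j),(u,y)\big)=w_x(u)\,(y-h_x(u))\,\varphi_j(u).$$

This function does not depend on the sample. It satisfies $|\xi|\le M+M/\sqrt\lambda\le2M/\sqrt\lambda$, and for each $(x,j)$ its $\rho$-integral vanishes by (2.1). Lemma 2 with $A=T$ and $L=4M/\sqrt\lambda$ therefore gives, with confidence $1-\delta/2$,

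$$\int_X\frac1k\sum_{j=1}^k\Delta(x,j)^2\,d\rho_X(x)\le\frac{16M^2}{\lambda m}\log\frac6\delta,\qquad\text{where }\ \Delta(x,j)=\int_Zw_x(y-h_x)\varphi_j\,d\hat\rho.\tag{4.2}$$

With confidence $1-\delta$, both (4.2) and the event of Theorem 3 hold. Then (3.2), (2.2) and (4.1) give, for every $x\in X$,

$$\lambda\|g_x\|^2\le\int_Xw_xg_x^2\,d\hat\rho_X=\sum_{j=1}^kg_x(t_j)\Delta(x,j)\le\|g_x\|\Big(k\sum_{j=1}^k\Delta(x,j)^2\Big)^{1/2}.\tag{4.3}$$

Hence

$$|f_{\mathbf z}(x)-f_{\mathcal H}(x)|^2=|g_x(x)|^2\le\|g_x\|^2\le\frac{k}{\lambda^2}\sum_{j=1}^k\Delta(x,j)^2.$$

Integrate against $\rho_X$, and use (4.2) and $k\le d$. $\square$

## 5. Learning rates and discussion

It remains to insert the scaling (1.5). With $c_1$ and $c_2$ from (3.1), set

$$C_1^*=4c_1^{-2},\qquad C_2^*=4dMc_2^{-3/2}.\tag{5.1}$$

These constants do not depend on $m$, $\delta$ or $\varepsilon$.

**Theorem 5.** *Suppose that $\rho_X$ satisfies condition $L_\tau$ and $\mathcal H$ satisfies the norming condition. Let $0<\varepsilon<1/4$ and $0<\delta<1$, and assume (1.5). Then with confidence $1-\delta$,*

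$$\|f_{\mathbf z}-f_{\mathcal H}\|_{L^2_{\rho_X}}\le C_2^*(\log(6/\delta))^{1/2}m^{3\varepsilon/2-1/2}\le C_2^*(\log(4/\delta))^{1/4}m^{\varepsilon-1/4}.\tag{5.2}$$

*In particular, (1.6) holds.*

**Proof.** Condition (1.3) at radius $b$ gives $c_1\le1$. So $m\ge C_1^*\ge4$ and $\log m\ge1$. Put $\ell=\log(4/\delta)$. From (1.5) we have

$$\sigma\le\min\{\sigma_0,1\},\qquad\ell\le\sqrt m/2,\qquad\lambda=c_2m^{-\varepsilon},\qquad p\ge c_1\sigma^\kappa=c_1m^{-\varepsilon}.$$

The last restriction in (1.5) then gives $mp^2\ge c_1^2m^{1-2\varepsilon}\ge4\sqrt m$. In particular $3/(2p)\le m^{1/4}$, and so

$$4\log\frac6{\delta p}\le4\ell+\log m\le4\sqrt m\le mp^2.$$

This is (3.3), and Theorem 4 yields the first inequality of (5.2).

For the second, note that $\log(6/\delta)/\ell\le\log6/\log4<\sqrt2$. Thus $(\log(6/\delta))^2\le2\ell^2\le\ell\sqrt m$, and since $\varepsilon<1/4$,

$$(\log(6/\delta))^{1/2}m^{3\varepsilon/2-1/2}\le\ell^{1/4}m^{\frac32(\varepsilon-1/4)}\le\ell^{1/4}m^{\varepsilon-1/4}.$$

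Finally, (1.6) follows because $\log m\ge1$. $\square$

**Proof of Theorem 1.** If $f_\rho\in\mathcal H$, then $f_\rho$ solves the first equation of (2.1) for every $x$. By uniqueness $h_x=f_\rho$, so $f_{\mathcal H}=f_\rho$ and Theorem 5 applies. $\square$

**Proof of Theorem 2.** Solving the first equation of (2.1) for the single coefficient of $h_x$ gives

$$f_{\mathcal H}(x)-f_\rho(x)=\frac{\int_Xw_x(u)\,[f_\rho(u)\varphi(x)-f_\rho(x)\varphi(u)]\,\varphi(u)\,d\rho_X(u)}{\int_Xw_x\varphi^2\,d\rho_X}.$$

The bracket equals $(f_\rho(u)-f_\rho(x))\varphi(x)+f_\rho(x)(\varphi(x)-\varphi(u))$, so its absolute value is at most $\|\varphi\|_{Lip}\|f_\rho\|_{Lip}|x-u|$. Therefore $|f_{\mathcal H}-f_\rho|\le\|\varphi\|_{Lip}\|f_\rho\|_{Lip}\Lambda_\sigma$ on $X$. Theorem 5 and the triangle inequality finish the proof. $\square$

**Remark 1.** The values of the constants in (5.1) differ from those in [14, (5.2)]. Ours involve neither $n$ nor the radius of a ball containing $X$. The formula for $C_2^*$ displayed in [14] omits $M$, but a dependence on $M$ is necessary: multiplying $y$ by $s>0$ multiplies the sample error by $s$ and leaves $\rho_X$, $\mathcal H$ and $\Phi$ unchanged.

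Three features account for the brevity of the argument. Lemma 1 uses one ball on which $|f|$ is large, in place of $d$ disjoint balls, so a single estimate serves both $\rho_X$ and $\hat\rho_X$. Lemma 2 averages over the moving point, so nothing has to be covered. In (4.3) a factor $\|g_x\|$ cancels, which removes the need to bound $f_{\mathbf z,\sigma,x}$ beforehand and, for fixed $\sigma$, turns $m^{-1/4}$ into $m^{-1/2}$.

The Euclidean structure was never used. The same proof works on any compact metric space, for any jointly Borel weights $0\le w_x(u)\le1$ with $w_x\ge c_q$ on $B(x,\sigma)$. As in [14], the approximation error is treated only in the cases of Theorems 1 and 2.
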